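# Local Yet Optimal: The Limits of Combinatorial Bayesian Optimization with Heat Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Leading methods for combinatorial Bayesian Optimization (BO) pair a heat kernel with a trust region. However, it is not known what any method can achieve under a heat-kernel prior, or whether a trust region is the right way to achieve it. We answer both questions. For every heat kernel on a Hamming graph and every budget $T$, the best adaptive algorithm attains expected value $\sqrt{2R(\log T)}$ up to an explicit error, where $R$ is a trade-off between Shannon and von Neumann entropy. For a fixed kernel, this error is negligible at all superpolynomial budgets. The optimal value is reached by sampling random mutations of a single point and maximizing the posterior mean. As consequences, we obtain the optimal trust-region radius on binary spaces, the exact speed-up over random search, and the exact exponential cost of global optimization. Lastly, we show that Matérn and rational quadratic surrogates reach the same value without knowing the true lengthscale.

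## 1 Introduction

Combinatorial Bayesian Optimization (BO) searches spaces whose size is exponential in the number of variables. Only a tiny fraction of such a space can be evaluated, so performance depends on how far the surrogate model extrapolates.

Doumont et al. (2025) recently showed that the surrogates of `COMBO` (Oh et al., 2019) and `CASMOPOLITAN` (Wan et al., 2021) are the same object: a Gaussian Process (GP) with a heat kernel. In their experiments, this kernel combined with a genetic algorithm and a trust region is competitive with far more elaborate pipelines. Replacing it by a Matérn or rational quadratic kernel changes almost nothing.

With the field's standard prior identified, basic questions become precise. How good a point can be found under this prior with $T$ evaluations? Does a trust region give anything up? How large should it be? To our knowledge, existing theory does not answer any of them.

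In this paper, we determine the value of the Bayes-optimal algorithm to leading order, and show that sampling a fixed trust region attains it. We first review the setting and earlier guarantees (Section 2). We then present the main theorem and its consequences (Section 3), and close with a discussion (Section 4). All proofs are in Appendix A.

## 2 Background and related work

We recall heat kernels (Section 2.1), define the quantity that we study (Section 2.2), and summarize related results (Section 2.3). Logarithms are natural, and $c,C>0$ denote absolute constants that may change from line to line.

### 2.1 Heat kernels on Hamming graphs

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_n$, with $n\ge2$ and $g_i=|\mathcal X_i|\ge 2$, and let $h$ be the Hamming distance. The normalized heat kernel with Automatic Relevance Determination (ARD) is

$$k(\mathbf x,\mathbf x')=\prod_{i:\,x_i\ne x_i'}\rho_i,\qquad \rho_i=\frac{1-e^{-\beta_ig_i}}{1+(g_i-1)e^{-\beta_ig_i}}\in(0,1),$$

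where $\beta_i>0$ (Kondor and Lafferty, 2002). Up to scale, this is the kernel of both `COMBO` and `CASMOPOLITAN` (Doumont et al., 2025). We write

$$N=\sum_i g_i,\qquad L=\log N,\qquad \ell=\max_i\frac1{1-\rho_i}.$$

Thus $N$ is the one-hot dimension and $\ell$ is the correlation length. We call $k$ *isotropic* if $g_i=q$ and $\rho_i=\rho$ for all $i$.

For each $i$, choose unit vectors $\phi_i(u)\in\mathbb R^{g_i}$, $u\in\mathcal X_i$, with pairwise inner products $\rho_i$. Then $\phi(\mathbf x)=\bigotimes_i\phi_i(x_i)$ is a feature map for $k$. A sample $f\sim\mathrm{GP}(0,k)$ can be written as $f(\mathbf x)=\langle \mathbf w,\phi(\mathbf x)\rangle$, with $\mathbf w$ standard Gaussian.

### 2.2 The Bayes-optimal value

An algorithm chooses $\mathbf x_1,\dots,\mathbf x_T$ adaptively, possibly at random. It observes each $f(\mathbf x_t)$ with independent Gaussian noise of variance $\sigma^2\in[0,1]$, and then recommends a point $\hat{\mathbf x}$. The *Bayes-optimal value* is

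$$V(T)=\sup_{\text{algorithms}}\mathbb E f(\hat{\mathbf x}).$$

The supremum covers every surrogate, acquisition function, embedding and restart rule, with unlimited computation. The smallest possible Bayesian simple regret is $\mathbb E\max f-V(T)$.

### 2.3 Related results

**Guarantees for BO.** Standard regret bounds depend on the maximum information gain (Srinivas et al., 2010). For the heat kernel, Wan et al. (2021) bound this quantity by $O(|\mathcal X|\log T)$, which is uninformative for $T<|\mathcal X|$. The closest result to ours is due to Wüthrich et al. (2021). For any centered Gaussian prior, they attain a fraction $(1-o(1))\sqrt{\log T/\log|\mathcal X|}$ of $\mathbb E\max f$. This is optimal for independent function values, and they leave open how much particular covariances can help. Grünewälder et al. (2010) bound the optimal policy on continuous domains. Addario-Berry and Maillard (2020) find an exact algorithmic threshold for Gaussian processes on trees.

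**Tools from information theory.** The von Neumann entropy of a kernel is studied by Bach (2023), and its exponential is the Vendi score (Friedman and Dieng, 2023). Its trade-off with Shannon entropy appears in quantum data compression (Hayden et al., 2002). Our Lemma 11 is an image-size bound in the sense of Ahlswede et al. (1976). Cheng et al. (2019) prove such bounds for classical–quantum channels, with errors of order $\sqrt n$. We need errors that depend on $n$ only logarithmically, and obtain them by adapting the tensorization argument of King (2003).

## 3 The optimal value under a heat-kernel prior

We attach two entropies to a trust region (Section 3.1) and show that their trade-off determines $V(T)$ (Section 3.2). We then derive consequences (Section 3.3) and turn to other surrogates (Section 3.4).

### 3.1 Two entropies of a trust region

**Definition 1.** For a distribution $p$ on $\mathcal X$, let $\Sigma(p)=\sum_{\mathbf x}p(\mathbf x)\phi(\mathbf x)\phi(\mathbf x)^\top$. The *Shannon entropy* and *kernel entropy* of $p$ are

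$$H(p)=-\sum_{\mathbf x}p(\mathbf x)\log p(\mathbf x),\qquad S(p)=-\operatorname{tr}\big(\Sigma(p)\log\Sigma(p)\big).$$

For distributions on $\mathcal X_i$, we use the same definitions with $\phi_i$, and write $\Sigma_i(p)$ for the matrix.

Informally, $p$ spreads over $e^{H(p)}$ points, and $e^{S(p)}$ evaluations suffice to predict $f$ on most of them. A good trust region therefore has large $H$ and small $S$.

**Definition 2.** Fix a center $\mathbf x^\circ$ and rates $r_i\in[0,1-1/g_i]$. The corresponding *mutation law* independently replaces each $x_i^\circ$, with probability $r_i$, by a uniformly chosen different category. The *reach* of the kernel is

$$R(s)=\max\{H(p):\ p\text{ is a mutation law},\ S(p)\le s\}.$$

The reach is explicit and does not depend on the center. Both entropies are sums over variables. For one variable with parameters $g,\rho,r$ and $\theta=1-\rho$, the eigenvalues of $\Sigma_i(p)$ are $\theta r/(g-1)$, repeated $g-2$ times, and the two roots of

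$$z^2-\Big(1-\tfrac{g-2}{g-1}\theta r\Big)z+\theta r(1-r)\Big(\rho+\tfrac1{g-1}\Big)=0.$$

The next proposition explains why mutation laws are the right family.

**Proposition 3.** *For $\lambda\ge0$, every distribution on $\mathcal X_i$ that maximizes $H-\lambda S$ is a mutation law around some category, and it is uniform if $\lambda\le1$. Moreover, $(1-\rho_i)H\le S\le H$ for all distributions on $\mathcal X_i$.*

*Proof.* See Appendix A.1. ∎

### 3.2 Sampling a trust region is Bayes-optimal

**Theorem 4.** *For every ARD heat kernel, every $\sigma^2\in[0,1]$ and every budget $T=N^a\ge1$,*

$$\Big|V(T)-\sqrt{2R(\log T)}\Big|\le C\sqrt{\ell\,\log N\,\log(2+a)}.$$

*The lower bound on $V(T)$ is attained by evaluating $T$ independent draws from a suitable mutation law, with any center, and recommending the maximizer of the posterior mean.*

*Proof.* See Appendix A.2. ∎

Since $S\le H$, we have $R(\log T)\ge\log T$ for $T\le|\mathcal X|$. Hence, for bounded $\ell$, the relative error in this range is $O(\sqrt{\log(2+a)/a})$. At superpolynomial budgets, no adaptive strategy improves on one batch of random mutations to leading order.

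For isotropic kernels, the formula remains informative at long lengthscales and small budgets.

**Theorem 5.** *Let $k$ be isotropic, with $\ell\le n$, $\sigma=0$ and $T\ge N$. Then*

$$c\le \frac{V(T)}{\sqrt{2R(\log T)}}\le C.$$

*The ratio tends to $1$ along any sequence with $\ell/n\to0$ and $\log T/\log N\to\infty$.*

*Proof.* See Appendix A.3. ∎

### 3.3 Consequences for trust regions

#### 3.3.1 On binary spaces, a Hamming ball is optimal

Let $h_2$ denote the binary entropy function.

**Corollary 6.** *Let $k$ be isotropic with $q=2$, and let $\log T\le nh_2(\frac{1-\rho}2)$. Then $R(\log T)=nh_2(r)$, attained by the common rate $r\in[0,\frac12]$ that solves*

$$n\,h_2\left(\frac{1-\sqrt{1-4(1-\rho^2)r(1-r)}}2\right)=\log T.$$

*In particular, if $\rho$ is fixed and $\log n\ll\log T\ll n$, then*

$$V(T)=(1+o(1))\sqrt{\frac{2\log T}{1-\rho^2}}.$$

*Proof.* See Appendix A.4. ∎

The optimal radius is therefore $rn$. In the last regime, $T$ evaluations of optimal BO are worth $T^{1/(1-\rho^2)+o(1)}$ evaluations of random search. For $\rho=0.9$, this exponent is about $5.26$.

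#### 3.3.2 Global optimization has a sharp threshold

For an isotropic kernel, let $s^*<\log q$ be the entropy of the probability vector

$$\Big(\rho+\tfrac{1-\rho}q,\ \tfrac{1-\rho}q,\ \dots,\ \tfrac{1-\rho}q\Big).$$

Then $e^{ns^*}$ is the Vendi score of $\mathcal X$.

**Corollary 7.** *Fix $q$, $\rho$ and $\tau>0$, and let $T=\lceil e^{\tau n}\rceil$ with $n\to\infty$. Then $V(T)/\mathbb E\max f\to1$ if and only if $\tau\ge s^*$.*

*Proof.* See Appendix A.4. ∎

For $q=2$ and $\rho=0.9$, a budget of $2^{0.29n}$ thus recovers asymptotically all of the optimum. The bound of Wüthrich et al. (2021) guarantees about 54% at this budget.

#### 3.3.3 Uniform sampling loses the benefit of the model

**Theorem 8.** *Fix $q$, $\rho$, $\sigma\in(0,1]$ and $\tau\in(0,s^*)$, and let $T=\lceil e^{\tau n}\rceil$ with $n\to\infty$. After $T$ independent uniform evaluations, every recommendation has expected value at most $(1+o(1))\sqrt{2\log T}$. In contrast,*

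$$V(T)\ge(1-o(1))\sqrt{2\,\frac{\log q}{s^*}\,\log T}.$$

*Proof.* See Appendix A.5. ∎

Below the threshold, even the correct GP does no better on uniform samples than the best of $T$ independent Gaussians. The gain comes from combining the model with local sampling.

### 3.4 Matérn and rational quadratic surrogates reach the same value

Consider a surrogate kernel

$$\tilde k(\mathbf x,\mathbf x')=\int_0^1u^{h(\mathbf x,\mathbf x')}\,\nu(du),$$

where $\nu$ is a probability measure with a continuous positive density on $(0,1)$. Matérn and rational quadratic kernels of $\sqrt h$ have this form, because they are inverse-gamma and gamma mixtures of RBF kernels.

A *shell* is the set of points that differ from $\mathbf x^\circ$ in exactly $j$ of the first $m$ variables and exactly $j'$ of the others. There are $J\le(n+1)^3$ nonempty shells. *Shell search* does the following on each of them:

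1. Evaluate $T_0=\lfloor T/J\rfloor-1$ independent uniform points of the shell.
2. Fit a GP with kernel $\tilde k$ and nugget $N^3$ to these points.
3. Evaluate the maximizer of its posterior mean over the shell.

It recommends the best point found in step 3. The procedure does not depend on $\rho$.

**Theorem 9.** *Let $k$ be isotropic, $\sigma=0$ and $T=N^a\ge2J$. Shell search has expected value at least*

$$V(T)-C'\sqrt{\log N\,\log(2+a)},$$

*where $C'$ depends only on $q$, $\rho$ and $\nu$.*

*Proof.* See Appendix A.6. ∎

This is a theoretical counterpart to the near-identical performance of these kernels observed by Doumont et al. (2025).

## 4 Discussion and conclusion

We have shown that one function of the kernel, its reach, governs what combinatorial BO can achieve under a heat-kernel prior. The reach gives the optimal value, an optimal sampling region, and the cost of global optimization. To leading order, adaptivity and the choice among the surrogates of Section 3.4 do not affect the attainable value, whereas the sampling region does.

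**Limitations.** We count evaluations, and do not claim that the posterior mean can be maximized efficiently. The leading constant requires superpolynomial budgets. For polynomial budgets $T\ge N$, or for $\ell$ proportional to $n$, Theorem 5 determines $V(T)$ only up to absolute constants. Our trust regions are fixed, and we do not analyze expected improvement with moving regions. All results are averages over the prior, and we report no experiments.

**Societal impact.** This work is theoretical, and we foresee no risks specific to it.

## A Proofs

We use three standard facts about the expected maximum of $M$ centered, jointly Gaussian variables.

- **(G1)** If all variances are at most $v$, it is at most $\sqrt{2v\log M}$.
- **(G2)** For independent standard variables, it is at least $\sqrt{2\log M}-C$, and also at least $c\sqrt{\log M}$.
- **(G3)** For standard variables with pairwise correlations at most $\gamma\in[0,1]$, it is at least $\sqrt{1-\gamma}$ times its value in the independent case (Sudakov–Fernique).

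Throughout, $b=\ell\log(e+N/\ell)$. Note that $N\ge4$ and $\max(\ell,L)\le b\le2\ell L$.

### A.1 Proof of Proposition 3

Write $\rho=\rho_i$ and $\theta=1-\rho$. The matrix $\Sigma_i(p)$ has the same spectrum as the Gram matrix

$$\Gamma=\theta\operatorname{diag}(p)+\rho\sqrt p\sqrt p^{\,\top}.\tag{1}$$

The diagonal of $\Gamma$ is $p$. Since the spectrum majorizes the diagonal, $S\le H$.

For $z\ge0$,

$$-z\log z=\int_0^\infty\Big[\frac z{t+z}-\frac z{t+1}\Big]dt=\int_0^\infty\Big[\log\Big(1+\frac zt\Big)-z\log\Big(1+\frac1t\Big)\Big]dt.$$

Let $U_p(t)=\sum_u p_u/(t+p_u)$. The first identity gives $H(p)=\int_0^\infty[U_p(t)-\frac1{1+t}]\,dt$. The matrix determinant lemma gives

$$\det\Big(I+\frac{\Gamma}{\theta t}\Big)=\Big(1+\frac\rho\theta U_p(t)\Big)\prod_u\Big(1+\frac{p_u}t\Big).$$

Sum the second identity over the eigenvalues of $\Gamma$ and substitute $t\mapsto\theta t$. This yields

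$$S(p)=\theta H(p)+\theta\int_0^\infty\log\frac{\theta+\rho\,U_p(t)}{\theta+\rho/(1+t)}\,dt.\tag{2}$$

As $U_p(t)\ge1/(1+t)$, we get $S\ge\theta H$.

Now let $p^*$ maximize $F=H-\lambda S$. The case $\lambda=0$ is clear, so assume $\lambda>0$, and put

$$W(t)=1-\lambda\theta-\frac{\lambda\theta\rho}{\theta+\rho\,U_{p^*}(t)},\qquad G(z)=\int_0^\infty W(t)\Big[\frac z{t+z}-\frac z{t+1}\Big]dt.$$

By Equation 2 and $\log y\le y-1$,

$$0\ge F(p)-F(p^*)\ge\int_0^\infty W\,(U_p-U_{p^*})\,dt=\sum_uG(p_u)-\sum_uG(p_u^*).$$

Hence $p^*$ also maximizes $\sum_uG(p_u)$.

The function $W$ is bounded and decreases strictly to $1-\lambda$. Thus $G$ is continuous on $[0,1]$, and

$$zG''(z)=-2\int_0^\infty W(zy)\frac{y}{(1+y)^3}\,dy$$

is strictly increasing in $z>0$. So, for some $z_0\in[0,1]$, the function $G$ is strictly concave on $[0,z_0]$ and strictly convex on $[z_0,1]$.

All entries of $p^*$ in $[0,z_0]$ are equal, since averaging two unequal ones would increase the sum. At most one entry exceeds $z_0$, since moving two such entries apart would increase the sum. Therefore $p^*$ is a mutation law. If $\lambda\le1$, then $W>0$, so $G$ is strictly concave and $p^*$ is uniform. ∎

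### A.2 Proof of Theorem 4

The proof has four steps: (1) replace $R$ by a concave function, (2) bound how many points any $T$ evaluations can predict, (3) deduce an upper bound for adaptive algorithms, and (4) match it by sampling.

**Step 1: a concave version of the reach.** Define

$$c_i(\lambda)=\max_{p\text{ on }\mathcal X_i}[H(p)-\lambda S(p)],\qquad \bar R(s)=\min_{\lambda\ge0}\Big[\lambda s+\sum_ic_i(\lambda)\Big].\tag{3}$$

Point masses show that $c_i\ge0$, and Proposition 3 gives $c_i(\lambda)=0$ for $\lambda\ge\ell$. Hence $\bar R$ is concave, nondecreasing and $\ell$-Lipschitz, with $\bar R(0)=0$. In particular, $\bar R(ys)\le y\bar R(s)$ for $y\ge1$.

The bracket in Equation 3 is affine on $[0,1]$ by Proposition 3, and equals $\log|\mathcal X|$ at $\lambda=0$. So either $\bar R(s)=\log|\mathcal X|$, or the minimum is attained at some $\lambda\ge1$.

**Lemma 10.** *For each $s\ge0$, some mutation law $p$ has $S(p)\le s$ and $H(p)\ge\bar R(s)-L$. If $k$ is isotropic, it can be chosen with at most two distinct rates. Consequently, $R\le\bar R\le R+L$.*

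*Proof.* The bound $R\le\bar R$ follows from additivity of both entropies. Let $\lambda$ attain the minimum in Equation 3. By Danskin's theorem, the right and left derivatives of the bracket are $s-\min S(p)$ and $s-\max S(p)$. Here $p$ ranges over products of maximizers of $H-\lambda S$. After relabeling categories, these are mutation laws around $\mathbf x^\circ$.

If $\lambda=0$, the uniform law therefore has $S\le s$, and we are done. Otherwise, the two extreme products satisfy $S(p^-)\le s\le S(p^+)$. In the isotropic case, we take each of them to have identical factors.

Switch from $p^-$ to $p^+$ one variable at a time. Two consecutive products $p,p'$ satisfy $S(p)\le s\le S(p')$. Then

$$H(p)\ge H(p')-L=\bar R(s)+\lambda(S(p')-s)-L\ge\bar R(s)-L.\qquad∎$$

**Step 2: counting predictable points.**

**Lemma 11.** *Let $P$ be an orthogonal projection of rank at most $d$, where $d\ge1$. Let $\delta\in(0,1]$ and $\varepsilon>0$. Then $A=\{\mathbf x:\|P\phi(\mathbf x)\|^2\ge\delta\}$ has at most $e^{\bar R(s)}$ elements, where*

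$$s=(1+\varepsilon L)\Big(\log d+\Big(1+\frac1\varepsilon\Big)\log\frac1\delta\Big)+L.$$

*Proof.* We may assume that $A\neq\emptyset$ and that some $\lambda\ge1$ attains $\bar R(s)$. Put

$$\alpha=1+\varepsilon,\quad\kappa=\frac\varepsilon\alpha,\quad\gamma=\frac{\kappa}{\lambda(1+\varepsilon L)}<1,\quad\beta=\frac1{1-\gamma},\quad\omega_i=c_i(\lambda)+\frac{\lambda g_iL}N.$$

For matrices, $\|\cdot\|_\alpha$ denotes the Schatten norm.

*One variable.* Let $z_j$ be the eigenvalues of $\Sigma_i(p)$. Each $z_j<1/N$ contributes at most $L/N$ to $S(p)$. Using $-\log y\ge1-y$ and $1-e^{-y}\ge y/(1+y)$, we get

$$\begin{aligned}-\log\|\Sigma_i(p)\|_\alpha&\ge\frac1\alpha\sum_jz_j(1-z_j^\varepsilon)\ge\frac\kappa{1+\varepsilon L}\sum_{z_j\ge1/N}z_j\log\frac1{z_j}\\&\ge\gamma\lambda\Big(S(p)-\frac{g_iL}N\Big)\ge\gamma\,(H(p)-\omega_i).\end{aligned}$$

Jensen's inequality gives $e^{-\gamma H(p)}\le\|p\|_\beta$. By homogeneity, for all weights $m_u\ge0$,

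$$\Big\|\sum_um_u\,\phi_i(u)\phi_i(u)^\top\Big\|_\alpha\le e^{\gamma\omega_i}\|m\|_\beta.\tag{4}$$

*Tensorization.* This step follows King (2003). Let $M_u\succeq0$ be matrices and $m_u=\|M_u\|_\alpha$, omitting any zero terms. Let $B$ have columns $\sqrt{m_u}\,\phi_i(u)$, and let $M$ be block diagonal with blocks $M_u/m_u$. Then

$$\sum_u\phi_i(u)\phi_i(u)^\top\otimes M_u=(B\otimes I)M(B\otimes I)^\top.$$

This matrix has the same nonzero spectrum as $Q^{1/2}MQ^{1/2}$, where $Q=B^\top B\otimes I$. The inequality of Lieb and Thirring (1976) states that $\operatorname{tr}(Q^{1/2}MQ^{1/2})^\alpha\le\operatorname{tr}(Q^\alpha M^\alpha)$ for $Q,M\succeq0$ and $\alpha\ge1$. Every block of $M^\alpha$ has trace one, so the right side equals $\operatorname{tr}(B^\top B)^\alpha=\|BB^\top\|_\alpha^\alpha$. Hence

$$\Big\|\sum_u\phi_i(u)\phi_i(u)^\top\otimes M_u\Big\|_\alpha\le\Big\|\sum_u\|M_u\|_\alpha\,\phi_i(u)\phi_i(u)^\top\Big\|_\alpha.$$

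By Equation 4 and induction on the number of variables, every $m:\mathcal X\to[0,\infty)$ satisfies

$$\Big\|\sum_{\mathbf x}m(\mathbf x)\,\phi(\mathbf x)\phi(\mathbf x)^\top\Big\|_\alpha\le e^{\gamma\sum_i\omega_i}\|m\|_\beta.$$

*Conclusion.* Take $m=\mathbf 1_A$. By Hölder's inequality,

$$\delta|A|\le\operatorname{tr}\Big(P\sum_{\mathbf x\in A}\phi(\mathbf x)\phi(\mathbf x)^\top\Big)\le d^{\kappa}\,e^{\gamma\sum_i\omega_i}\,|A|^{1-\gamma}.$$

Taking logarithms and dividing by $\gamma$ gives $\log|A|\le\lambda s+\sum_ic_i(\lambda)=\bar R(s)$. ∎

**Step 3: the upper bound.** For $T=N^a$ with $a\ge1$, set $\eta=\sqrt{\log(2+a)/a}$. This is decreasing in $a$ and at most $1.05$. We show that

$$V(T)\le(1+C\eta)\sqrt{2\bar R(\log T)}.\tag{5}$$

Exact evaluations can simulate noisy ones, so assume $\sigma=0$. Treat $\hat{\mathbf x}$ as query $T+1$. Let $\mathcal F_t$ be generated by the random seed and the first $t$ observations. Let $P_t$ project onto the span of $\phi(\mathbf x_1),\dots,\phi(\mathbf x_t)$, and put

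$$\mu_t(\mathbf x)=\langle\mathbf w,P_t\phi(\mathbf x)\rangle,\qquad v_t(\mathbf x)=\|P_t\phi(\mathbf x)\|^2.$$

The projection $P_t$ is $\mathcal F_{t-1}$-measurable. Given $\mathcal F_{t-1}$, the increment $\mu_t(\mathbf x)-\mu_{t-1}(\mathbf x)$ is centered Gaussian with variance $v_t(\mathbf x)-v_{t-1}(\mathbf x)$.

Let $\delta_{-1}=1$ and $\delta_j=e^{-j}/(2+a)$ for $j\ge0$. Let $M_j(\mathbf x)$ be the sum of these increments over the times $t$ with $v_t(\mathbf x)\in(\delta_j,\delta_{j-1}]$. Let $Q_j(\mathbf x)\le\delta_{j-1}$ be the sum of the corresponding variances. Then

$$f(\hat{\mathbf x})=\sum_{j\ge0}M_j(\hat{\mathbf x}).$$

Only finitely many levels $j$ can occur, because $\mathcal X$ is finite.

The set $A_j=\{\mathbf x:v_{T+1}(\mathbf x)>\delta_j\}$ contains $\hat{\mathbf x}$. Apply Lemma 11 with $d=2T$ and $\varepsilon=\eta/L\le1$. Since $L\le\eta\log T$ and $L/\eta\le(L/\eta)\log(2+a)=\eta\log T$, the resulting $s$ is at most $(1+C\eta(1+j))\log T$. So, on every run,

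$$\log|A_j|\le K_j:=(1+C\eta(1+j))\,\bar R(\log T).$$

Fix $\xi>0$. For each fixed $\mathbf x$, the variable $Y(\mathbf x)=\exp(\xi M_j(\mathbf x)-\xi^2Q_j(\mathbf x)/2)$ is the final value of a martingale with mean one. It equals one whenever $\mathbf x\notin A_j$. Therefore

$$\mathbb E\big[Y(\mathbf x)\mathbf 1\{\mathbf x\in A_j\}\big]=\mathbb P(\mathbf x\in A_j).$$

Summing over $\mathbf x$ gives

$$\mathbb Ee^{\xi M_j(\hat{\mathbf x})}\le e^{\xi^2\delta_{j-1}/2}\,\mathbb E|A_j|\le e^{\xi^2\delta_{j-1}/2+K_j}.$$

Jensen's inequality and optimization over $\xi$ yield $\mathbb EM_j(\hat{\mathbf x})\le\sqrt{2\delta_{j-1}K_j}$. The term $j=0$ is at most $(1+C\eta)\sqrt{2\bar R(\log T)}$. The other terms sum to at most $C(2+a)^{-1/2}\sqrt{\bar R(\log T)}$. As $(2+a)^{-1/2}\le\eta$, this proves Equation 5.

**Step 4: the lower bound.** Fix an absolute constant $a_0\ge1$ such that $\eta\le1/5$ for $a\ge a_0$.

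**Lemma 12.** *Let $T=N^a$ be real with $a\ge a_0$, and let $\varepsilon=\eta/L$. The mutation law $p$ given by Lemma 10 for $s=(1-4\eta)\log T$ satisfies:*

1. *$(1-4\eta)\bar R(\log T)-L\le H(p)\le\bar R(\log T)$.*
2. *The eigenvalues $z_j$ of $\Sigma(p)$ obey $\sum_j(Tz_j)^{1-\varepsilon}\le\eta^2T$.*
3. *With $p$-probability at least $3/4$, $\ |\log(1/p(\mathbf x))-H(p)|\le3\sqrt{LH(p)}+4$.*

*Proof.* Item 1 follows from Lemma 10 and concavity.

For item 2, use $z^{1-\varepsilon}-z\le\varepsilon z^{1-\varepsilon}\log(1/z)$. The right side is at most $\varepsilon e^\eta z\log(1/z)$ for $z\ge1/N$. It is increasing on $(0,1/N]$, because $(1-\varepsilon)L\ge1$, so there it is at most $\varepsilon e^\eta L/N$. Summing over the eigenvalues of all factors of $\Sigma(p)$,

$$\log\operatorname{tr}\Sigma(p)^{1-\varepsilon}\le\varepsilon e^\eta(S(p)+L)\le\varepsilon e^\eta(1-3\eta)\log T\le\varepsilon(1-\eta)\log T.$$

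Thus $\sum_j(Tz_j)^{1-\varepsilon}\le Te^{-a\eta^2}=T/(2+a)\le\eta^2T$.

For item 3, split the one-variable probabilities at $N^{-2}$:

$$\operatorname{Var}(\log p(\mathbf x))\le\sum_{i,u}p_i(u)\log^2p_i(u)\le2LH(p)+\frac{4L^2}N\le2LH(p)+3.$$

Chebyshev's inequality finishes the proof. ∎

**Lemma 13.** *Every fixed nonempty $G\subseteq\mathcal X$ satisfies $\mathbb E\max_Gf\ge\sqrt{2\log|G|}-C\sqrt b$.*

*Proof.* Write $\log|G|=y^2b$ with $y\ge0$. The claim is trivial for $y\le2$, so let $y>2$. With $z=1/(e+N/\ell)$, a Hamming ball of radius $y\ell$ has at most

$$\sum_{j\le y\ell}\binom Nj\le z^{-y\ell}(1+z)^N\le e^{(y+1)b}$$

points. Greedy selection therefore gives at least $e^{(y^2-y-1)b}\ge e^{(y-1)^2b}$ points of $G$ at pairwise distances above $y\ell$. Their correlations are at most $e^{-y}$. By (G2) and (G3),

$$\mathbb E\max_Gf\ge(1-e^{-y})(y-1)\sqrt{2b}-C\ge(y-2)\sqrt{2b}-C.\qquad∎$$

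Let $a\ge a_0$, and draw $T$ independent points from the law $p$ of Lemma 12. Let $s_t^2(\mathbf x)$ be the posterior variance after $t$ points under unit noise. It dominates the posterior variance under noise $\sigma^2\le1$. Put $\Xi=\sum_{\mathbf x}p(\mathbf x)s_T^2(\mathbf x)$.

Posterior variances decrease with $t$, and $y\le2\log(1+y)$ on $[0,1]$. We combine these facts with the log-determinant identity (Srinivas et al., 2010) and Jensen's inequality, as in Seeger et al. (2008):

$$\begin{aligned}\frac T2\,\mathbb E\,\Xi&\le\mathbb E\sum_t\log\big(1+s_{t-1}^2(\mathbf x_t)\big)=\mathbb E\log\det\Big(I+\sum_t\phi(\mathbf x_t)\phi(\mathbf x_t)^\top\Big)\\&\le\sum_j\log(1+Tz_j)\le2\sum_j(Tz_j)^{1-\varepsilon}\le2\eta^2T.\end{aligned}$$

Hence $\mathbb E\,\Xi\le4\eta^2$.

Let $G$ consist of the points that satisfy item 3 of Lemma 12 and have $s_T^2(\mathbf x)\le2\Xi$. Markov's inequality gives $p(G)\ge1/4$. Item 3 then implies $|\sqrt{\log|G|}-\sqrt{H(p)}|\le C\sqrt L$.

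The set $G$ depends only on the sampled locations, which are independent of $f$. Condition on these locations, and let $\mu$ be the posterior mean. Lemma 13, and (G1) applied to $f-\mu$, give

$$\mathbb E\max_{\mathcal X}\mu\ge\mathbb E\max_Gf-\mathbb E\max_G(f-\mu)\ge\sqrt{2\log|G|}-C\sqrt b-\sqrt{4\Xi\log|G|}.$$

Averaging over the locations and using item 1, we obtain

$$V(T)\ge\mathbb E\max_{\mathcal X}\mu\ge(1-C\eta)\sqrt{2\bar R(\log T)}-C\sqrt b.\tag{6}$$

**Conclusion.** Since $\bar R(\log T)\le\ell aL$, we have $\eta^2\bar R(\log T)\le\ell L\log(2+a)$. Together with $b\le2\ell L$ and Lemma 10, Equations 5 and 6 prove the theorem for $a\ge a_0$.

For $a<a_0$, monotonicity and Equation 5 show that $V(T)$ and $\sqrt{2R(\log T)}$ both lie in $[0,C\sqrt{\ell L}]$. Maximizing the posterior mean always has nonnegative expected value, so any mutation law suffices. ∎

### A.3 Proof of Theorem 5

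Since $S\le H$ and $\log|\mathcal X|\ge L$, we have $R(L)\ge L$. Thus $R(s)\le\bar R(s)\le2R(s)$ for $s\ge L$, and Equation 5 gives the upper bound. The lower bound needs two estimates.

*First, $V(N)\ge c\sqrt b$.* Evaluate $\mathbf x^\circ$ and all its neighbors. For $u\ne x_i^\circ$, write

$$\phi_i(u)=\rho\,\phi_i(x_i^\circ)+\sqrt{1-\rho^2}\,\psi_i(u).$$

The $\psi_i(u)$ are unit vectors orthogonal to $\phi_i(x_i^\circ)$, with pairwise inner products $\rho/(1+\rho)\le1/2$. Let $\mathbf x^{i,u}$ be the neighbor whose $i$th entry is $u$. Then the observed variables

$$\zeta_{i,u}=\frac{f(\mathbf x^{i,u})-\rho f(\mathbf x^\circ)}{\sqrt{1-\rho^2}}$$

are standard Gaussians with correlations at most $1/2$. Suppose $\mathbf x$ differs from $\mathbf x^\circ$ on a set $I$ of $m$ variables. Expanding the tensor product shows that its posterior mean is

$$\rho^mf(\mathbf x^\circ)+\rho^{m-1}\sqrt{1-\rho^2}\sum_{i\in I}\zeta_{i,x_i}.$$

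Take $m=\max(1,\lfloor\ell/2\rfloor)$, form $m$ disjoint groups of $\lfloor n/m\rfloor\ge2$ variables, and apply the best single change within each group. Each group offers at least $\max(2,N/(4\ell))$ changes. Moreover, $m\ge\ell/4$, $\rho^{m-1}\ge1/2$ and $1-\rho^2\ge1/\ell$. By (G2) and (G3), the expected value is at least $c\sqrt b$.

*Second, $R(L)\le Cb$.* If $\ell\le\sqrt N$, then $R(L)\le\ell L\le2b$. Suppose $\ell>\sqrt N$. By Weyl's inequalities, the matrix in Equation 1 has largest eigenvalue at most $1-r_i/\ell$, and all other eigenvalues at most $1/\ell$. So variable $i$ contributes at least $(r_i/\ell)\log\ell\ge r_iL/(2\ell)$ to $S$. Thus $S(p)\le L$ forces $\sum_ir_i\le2\ell\le N$. By concavity,

$$H(p)\le\sum_ir_i\log\frac{eq}{r_i}\le2\ell\log\frac{eN}{2\ell}\le Cb.$$

Now let $a_1$ be a large absolute constant. For $a\le a_1$, we have $\bar R(\log T)\le a_1\bar R(L)\le Cb\le CV(T)^2$. For $a>a_1$, Equation 6 gives $\sqrt{\bar R(\log T)}\le V(T)+C\sqrt b\le CV(T)$. This proves the lower bound.

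For the limit, Equations 5 and 6 and Lemma 10 reduce the claim to $R(\log T)/b\to\infty$. Let $K=\min(a/4,\sqrt{n/\ell})\to\infty$, and use the common rate $r=K\ell/n\to0$. Each factor of $\Sigma(p)$ has largest eigenvalue at least $1-r(1-\rho^2)\ge1-2K/n$, as seen by testing against $\phi_i(x_i^\circ)$. Hence, eventually,

$$S(p)\le2K\log\frac{eN}{2K}\le4KL\le\log T,\qquad H(p)\ge K\ell\log\Big((q-1)\sqrt{n/\ell}\Big)\ge cKb.\qquad∎$$

### A.4 Proofs of Corollaries 6 and 7

**Corollary 6.** Let $F(y)=h_2(\frac12(1-\sqrt{1-y}))$ and $\vartheta=1-\rho^2$. A binary variable with rate $r$ has $H=F(y)$ and $S=F(\vartheta y)$, where $y=4r(1-r)$. We show that $H$ is a concave increasing function of $S$, in analogy with the lemma of Wyner and Ziv (1973). For $0<y<1$,

$$F'(y)=\frac{\operatorname{artanh}\sqrt{1-y}}{2\sqrt{1-y}}=\frac12\int_0^1\frac{du}{1-(1-y)u^2}=\frac12\int_{\mathbb R}\frac{dt}{(1+ye^{2t})\sqrt{1+e^{-2t}}},$$

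where we substituted $u=(1+e^{-2t})^{-1/2}$. The last integrand is jointly log-concave in $(\log y,t)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\log F'(y)$ is concave in $\log y$. Therefore $dH/dS=F'(y)/(\vartheta F'(\vartheta y))$ is positive and nonincreasing in $y$.

By Jensen's inequality, equal rates are optimal, which gives the formula for $R$. If $\log T=o(n)$, then $r\to0$ and $H/S\to1/\vartheta$. The last claim follows from Theorem 4. ∎

**Corollary 7.** Lemma 13 and (G1) give $\mathbb E\max f=(1+o(1))\sqrt{2n\log q}$. The uniform law has $S=ns^*$, so $R(\log T)=n\log q$ when $\tau\ge s^*$. When $\tau<s^*$, taking $\lambda=1$ in Equation 3 gives

$$R(\log T)\le n(\log q-s^*+\tau)+O(1).$$

In both cases, the error in Theorem 4 is $O(\log n)$. ∎

### A.5 Proof of Theorem 8

Concavity gives $\bar R(\tau n)\ge(\tau/s^*)\,n\log q$. With Theorem 4 and Lemma 10, this proves the bound on $V(T)$.

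Let $\Sigma$ be the matrix of Definition 1 for the uniform law. Choose $\varepsilon>0$ with $\tau+\varepsilon<s^*$. Let $\Pi$ project onto the eigenspaces of $\Sigma$ with eigenvalues at most $e^{-(\tau+\varepsilon)n}$. The eigenvalues of $\Sigma$ form a product distribution of entropy $ns^*$. By the law of large numbers, $\omega_n=\operatorname{tr}((I-\Pi)\Sigma)\to0$.

The automorphisms of the Hamming graph are transitive on $\mathcal X$. They act on features by orthogonal maps that commute with $\Sigma$. Hence $\|(I-\Pi)\phi(\mathbf x)\|^2=\omega_n$ for every $\mathbf x$.

Put $\kappa(\mathbf x,\mathbf y)=\langle\Pi\phi(\mathbf x),\phi(\mathbf y)\rangle$, so that $|\kappa-k|\le\omega_n$. Define

$$Y(\mathbf x)=\sum_t\kappa(\mathbf x,\mathbf x_t)^2\,\mathbf 1\{h(\mathbf x,\mathbf x_t)>\sqrt n\}.$$

The summands are independent and at most $B_n=(\rho^{\sqrt n}+\omega_n)^2\to0$. Also,

$$\mathbb EY(\mathbf x)\le T\,\phi(\mathbf x)^\top\Pi\Sigma\Pi\,\phi(\mathbf x)\le2e^{-\varepsilon n}.$$

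For fixed $y>0$ and large $n$, the Chernoff bound gives $\mathbb P(Y(\mathbf x)\ge y)\le(2e^{1-\varepsilon n}/y)^{y/B_n}=o(q^{-n})$. So $\max_{\mathbf x}Y(\mathbf x)<y$ with probability $1-o(1)$.

Given the locations, the posterior mean $\mu(\mathbf x)$ is centered Gaussian with variance $\phi(\mathbf x)^\top Q\phi(\mathbf x)$. Here $Q=M(M+\sigma^2I)^{-1}$ and $M=\sum_t\phi(\mathbf x_t)\phi(\mathbf x_t)^\top$, so $Q\preceq I$ and $Q\preceq M/\sigma^2$. Split $\phi(\mathbf x)$ using $\Pi$. On the event above, every point at distance more than $\sqrt n$ from all samples then has standard deviation at most $\sqrt{\omega_n}+\sqrt y/\sigma$.

The remaining points number at most $T(N+1)^{\sqrt n}=Te^{o(n)}$ and have variance at most one. Apply (G1) to each group with a zero variable adjoined, and to all of $\mathcal X$ on the exceptional event. This gives

$$\mathbb E\max\mu\le\sqrt{2\tau n}+\frac{\sqrt y}\sigma\sqrt{2n\log q}+o(\sqrt n).$$

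No recommendation has expected value above $\mathbb E\max\mu$. Letting $y\to0$ completes the proof. ∎

### A.6 Proof of Theorem 9

Here $C'$ may depend on $q$, $\rho$ and $\nu$.

*Comparing the kernels.* For $u\in[\rho(1-1/n),\rho]$, the one-variable kernel matrix with correlation $u$ has eigenvalues $1+(q-1)u$ and $1-u$, with eigenspaces independent of $u$. It therefore dominates $1-1/n$ times the matrix with correlation $\rho$. Since $(1-1/n)^n\ge1/4$,

$$k\preceq D\tilde k,\qquad D=\frac4{\nu([\rho(1-1/n),\rho])}\le C'N.$$

So $\phi=B\tilde\phi$, where $\tilde\phi:\mathcal X\to\mathbb R^{|\mathcal X|}$ is a feature map of $\tilde k$ and $\|B\|^2\le D$.

Put $\zeta=N^3$ and $T'=T_0/(D\zeta)$, so that $\log T-C'L\le\log T'\le\log T$. If $T'<N^{a_0}$, then $V(T)\le C'\sqrt L$. The claim then holds because $\{\mathbf x^\circ\}$ is a shell, which makes the expected value nonnegative. Otherwise, take $p$ and $\eta$ from Lemma 12 with budget $T'$.

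*Choosing a shell.* Let $\Pi$ project onto the eigenspaces of $\Sigma(p)$ with eigenvalues at least $1/T'$. By item 2 of Lemma 12,

$$\operatorname{rank}\Pi\le\eta^2T',\qquad\operatorname{tr}((I-\Pi)\Sigma(p))\le\eta^2.$$

The law $p$ has at most two rates, which we may assign to an initial block of variables and its complement. So $p$ is a mixture of uniform laws on at most $(n+1)^2$ shells. Write $\Sigma_Z$ for the matrix of Definition 1 under the uniform law on $Z$. By Markov's inequality and item 3, there is a shell $Z$ whose points satisfy item 3 and for which

$$p(Z)\ge\frac1{2(n+1)^2},\qquad\operatorname{tr}((I-\Pi)\Sigma_Z)\le4\eta^2.$$

Since $p$ is constant on $Z$, it follows that $|\sqrt{\log|Z|}-\sqrt{H(p)}|\le C\sqrt L$.

*The prediction error.* Let $\tilde\mu$ be the predictor fitted on $Z$, and put

$$\hat A=\zeta I+\sum_{t\le T_0}\tilde\phi(\mathbf x_t)\tilde\phi(\mathbf x_t)^\top,\qquad A=\mathbb E\hat A=\zeta I+T_0\tilde\Sigma_Z.$$

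The ridge regression formula gives

$$f(\mathbf x)-\tilde\mu(\mathbf x)=\big\langle\mathbf w,\ \zeta B\hat A^{-1}\tilde\phi(\mathbf x)\big\rangle.$$

Consider first $\mathbf e(\mathbf x)=\zeta BA^{-1}\tilde\phi(\mathbf x)$. Its second-moment matrix on $Z$ is $M=\zeta^2BA^{-1}\tilde\Sigma_ZA^{-1}B^\top$. This satisfies both $M\preceq\Sigma_Z$ and $M\preceq(D\zeta/T_0)I=I/T'$. Hence

$$\operatorname{tr}M\le\operatorname{tr}((I-\Pi)\Sigma_Z)+\frac{\operatorname{rank}\Pi}{T'}\le5\eta^2.$$

The automorphisms that preserve $Z$ are transitive on $Z$. They act orthogonally on both feature spaces, commute with $A$, and are intertwined by $B$. Thus $\|\mathbf e(\mathbf x)\|$ is constant on $Z$, and so is at most $\sqrt5\,\eta$.

Next, let $\Delta=\|A^{-1/2}(\hat A-A)A^{-1/2}\|$. We use the matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1). For independent centered symmetric $d\times d$ matrices $Y_t$ with $\|Y_t\|\le u$ and $\|\sum_t\mathbb EY_t^2\|\le v$, it states that

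$$\mathbb E\Big\|\sum_tY_t\Big\|\le\sqrt{2v\log(2d)}+\frac u3\log(2d).$$

It applies with $u=v=1/\zeta$ and $\log(2|\mathcal X|)\le N$, giving $\mathbb E\Delta\le2/N$.

Moreover, $\zeta\|\hat A^{-1}-A^{-1}\|\le2\Delta$. For $\Delta\le1/2$ this follows from the Neumann series. For larger $\Delta$ it holds because $\zeta\hat A^{-1}$ and $\zeta A^{-1}$ both lie between $0$ and $I$. So, given the locations, $f-\tilde\mu$ has standard deviation at most $\sqrt5\,\eta+2\sqrt D\,\Delta$ throughout $Z$.

*Conclusion.* The maximizer of $\tilde\mu$ over $Z$ has value at least $\max_Zf-2\max_Z|f-\tilde\mu|$. By Lemma 13 and (G1), its expected value is at least

$$\sqrt{2\log|Z|}-C\sqrt b-2\Big(\sqrt5\,\eta+\frac{4\sqrt D}N\Big)\sqrt{2\log(2|Z|)}\ \ge\ (1-C\eta)\sqrt{2\bar R(\log T')}-C'\sqrt L.$$

Shell search does at least as well. Finally, $\eta^2\bar R(\log T')\le\ell L\log(2+a)$ and $\bar R(\log T)-\bar R(\log T')\le C'L$. Comparing with Theorem 4 proves the claim. ∎
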